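\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\mis}{\mu_{\mathrm{mis}}}
\newcommand{\obs}{\mu_{\mathrm{obs}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Statistical and Computational Cost of the No Self-Censoring Model
for Non-Monotone Missing Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The no self-censoring (NSC) assumption identifies the distribution of $K$
binary outcomes that are missing non-monotonically and not at random.
Identification passes through the complete cases, which can be exponentially
rare. A natural remedy is to keep only pairwise terms in the loglinear model,
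so that imputation requires just $K$ main effect logistic regressions. We
determine what this remedy can guarantee. Suppose that each fully conditional
regression has at most $d$ non-zero slopes, and that its absolute coefficients
sum to at most a large constant. For $d$ between a constant and
$K^{1/3}/\log K$, we prove that the minimax sample size for estimating a
prevalence is $\exp\{\Theta(d+\log K)\}$. With fewer subjects, no estimator
appreciably improves on the midpoint of the assumption-free bounds, even if the
missingness mechanism is known. Polynomially many subjects therefore suffice if
and only if $d=O(\log K)$. We also prove that for bounded $d$, where
polynomially many subjects do suffice, no polynomial-time procedure appreciably
improves on that midpoint unless $\mathrm{NP}=\mathrm{RP}$, even if it is given
the true coefficients. The lower bounds hold for every fixed missingness rate,
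however small. They rest on NSC models whose missing values carry out an
arbitrary computation with random inputs that are exactly independent of the
observed data.
\end{abstract}

\section{Introduction}

Longitudinal studies often record a binary outcome on many occasions, and
participants who miss one assessment often return for the next. For such
non-monotone patterns the missing at random assumption is hard to justify
\citep{robinsgill}. A leading alternative is the no self-censoring (NSC) model,
in which each outcome is independent of its own missingness indicator given all
the other outcomes and indicators \citep{shpitser,sadinle,malinsky}. This model
identifies the full data distribution, and it contains every missing data
directed acyclic graph model whose full law is identified \citep{nabi}. However,
the identification argument starts from the subjects with complete data. If each
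of $K$ outcomes is missing even a few percent of the time, a study with large
$K$ may contain no such subject.

\citet{ren} proposed a way forward. They write the NSC model in loglinear form,
discard the higher-order interactions, and impute by fully conditional
specification (FCS). Their FCS-NSC algorithm cycles through $K$ logistic
regressions, each containing main effects of the other outcomes and indicators.
It has $O(K^2)$ parameters, whereas the weighting approach involves $O(3^K)$
estimating equations, and it can be run when complete cases are scarce. The same
concerns motivate the graphical imputation method of \citet{phung} and, for a
different missingness model, the Markov restrictions of \citet{scharfstein}.
This work leaves a basic question open. If the main effect NSC model is exactly
correct, can one estimate a prevalence with a sample size and an amount of
computation that are polynomial in $K$?

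There are good reasons to expect so. The main effect model is an Ising model.
When the absolute coefficients at each variable have bounded sum, the
interactions of an Ising model can be estimated from $O(\log K)$ complete
records, however many of them are non-zero \citep{klivans}. This remains true
when entries are deleted independently \citep{goel}. The familiar negative
results concern other settings. The curse of dimensionality of
\citet{robinsritov} disappears when the missingness mechanism is known. The
exponential lower bounds of \citet{caramanis} allow a fraction of the subjects
to follow an arbitrary unknown mechanism. The hardness results of
\citet{bogdanov} and \citet{moitra} use variables that are never observed.
Computing a marginal probability from the coefficients of a pairwise model is
hard \citep{sly}, but that difficulty vanishes once complete records are
available to average.

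In this paper we show that the answer is nevertheless negative, and we determine
the sample size that is needed. Suppose that each outcome is missing with
probability at most $\delta$, so that error $\delta/2$ is attainable without any
model \citep{manski}. Let $d$ bound the number of non-zero slopes in each fully
conditional regression, and let the absolute coefficients in each regression sum
to at most a sufficiently large constant. For $d_0\le d\le K^{1/3}/\log K$,
Theorem~\ref{thm:minimax} shows that the minimax error from $n$ subjects is
\[
\text{at least }\delta/2-\varepsilon\ \text{ if } n\le (Ke^{d})^{c},
\qquad
\text{at most }\varepsilon\ \text{ if } n\ge (Ke^{d})^{C}.
\]
The upper bound is attained by an estimator that uses only local complete cases.
Thus, up to constants in the exponent, no method of imputation or weighting has
a better worst case than this estimator. The lower bound holds when the
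missingness mechanism is known. Theorem~\ref{thm:np} shows that sparsity does
not remove the computational obstacle: for bounded $d$, attaining error
$\delta/2-\varepsilon$ in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$.
By comparison, under missingness completely at random the available-case mean
has error $O(n^{-1/2})$ for all $K$ and $d$.

Our lower bounds embed a Boolean circuit in the missing values. The protection
of a computation against noise by majority votes and random wiring is due to
\citet{vonneumann}; see also \citet{makur}. The aim of computing privately while
some wires are observed goes back to \citet{ishai}. We also adapt a two-digit
encoding that \citet{boros} used to reduce symmetric functions to quadratic ones
in optimization. The new steps are to disconnect every observed outcome from the
computation exactly, within a pairwise model having no self-censoring term, and
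to use the computation to conceal a change in the model's coefficients.

Section 2 defines the model, proves the upper bound and develops the
construction. Section 3 proves the statistical and computational lower bounds.
Section 4 applies them to multiple imputation, and Section 5 discusses their
scope.

\section{Methods}

Let $Y=(Y_1,\ldots,Y_K)\in\{0,1\}^K$ be the outcomes, and let $M_k=1$ if $Y_k$
is missing and $M_k=0$ otherwise. Put $O_k=Y_k$ if $M_k=0$ and $O_k={?}$ if
$M_k=1$. The data are $n$ independent copies of $O=(O_1,\ldots,O_K)$. For a law
$P$ of $(M,Y)$, we write $P^O$ for the law of $O$. Total variation distance is
denoted by $\|P-P'\|=\sup_E|P(E)-P'(E)|$.

\subsection{Main Effect NSC Model}

The NSC assumption is that $M_k\indep Y_k\mid M_{-k},Y_{-k}$ for every $k$. The
main effect NSC model of \citet{ren} is
\begin{equation}\label{eq:model}
\begin{aligned}
p(M,Y)\propto\exp\Big\{&\sum_k(\lambda_{Y_k}Y_k+\lambda_{M_k}M_k)
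+\sum_{k\ne l}\lambda_{Y_kM_l}Y_kM_l\\
&+\sum_{k<l}(\lambda_{Y_kY_l}Y_kY_l+\lambda_{M_kM_l}M_kM_l)\Big\}.
\end{aligned}
\end{equation}
That is, $\log p$ is a quadratic polynomial with no term $Y_kM_k$. Each of the
$2K$ variables then follows a main effect logistic regression on the others. The
\emph{degree} of the model is the largest number of non-zero slopes in one of
these regressions. Its \emph{width} is the largest sum of absolute coefficients,
including the intercept, in one of them.

Let $\cP(K,d,W,\delta)$ be the set of laws (\ref{eq:model}) with degree at most
$d$, width at most $W$, and $P(M_k=1)\le\delta$ for all $k$. In this class each
variable takes each of its values with conditional probability at least
$\rho=1/(1+e^W)$ given all the others. In particular, no outcome is a latent
variable.

Our target is the overall prevalence
\[
\mu=\frac1K\sum_kP(Y_k=1)=\obs+\mis,\qquad
\mis=\frac1K\sum_kP(Y_k=1,M_k=1).
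\]
The term $\obs$ is estimated by a sample mean $\hat\mu_{\mathrm{obs}}$, and
$0\le\mis\le\delta$. Hence $\hat\mu_{\mathrm{obs}}+\delta/2$ has expected
absolute error at most $\delta/2+n^{-1/2}$ without any use of NSC.

\subsection{Estimation via Local Complete Cases}

Call an event \emph{local} if it specifies the values of at most $8d+2$
coordinates of $O$. Let $\hat P$ minimize, over the compact set
$\cP(K,d,W,\delta)$, the largest absolute difference between the probability of
a local event and its empirical frequency. We analyze this estimator by
conditioning on neighborhoods, as \citet{bresler} did for complete data.

\begin{theorem}\label{thm:upper}
Let $K\ge2$, $d\ge1$, $P\in\cP(K,d,W,\delta)$ and
$\eta,\zeta,\varepsilon\in(0,1)$. There is a constant $C=C(W)$ such that, if
$n\ge e^{Cd}\eta^{-2}\log(K/\zeta)$, then with probability at least $1-\zeta$
every coefficient of $\hat P$ is within $\eta$ of its true value. Moreover,
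there is $C'=C'(W,\varepsilon)$ such that $\E\|\hat P-P\|\le\varepsilon$
whenever $n\ge(Ke^d)^{C'}$.
\end{theorem}

\begin{proof}
There are at most $(4K)^{8d+2}$ local events. By Hoeffding's inequality, with
probability at least $1-\zeta$ all their frequencies are within
\[
\tau=\big[\{\log(2/\zeta)+(8d+2)\log(4K)\}/(2n)\big]^{1/2}
\]
of their probabilities. Then $P$ and $\hat P$ agree on local events to within
$2\tau$.

Fix $k\ne l$. Let $I$ consist of the indices $j\notin\{k,l\}$ for which $Y_j$ or
$M_j$ interacts with one of $Y_k,M_k,Y_l,M_l$ under $P$ or $\hat P$. Then
$|I|\le8d$. On the event $O_I=0$ we have $Y_I=M_I=0$, so every term linking
these four variables to the rest vanishes. The ratios
\[
r(o,o')=\frac{P(O_k=o,O_l=o',O_I=0)}{P(O_k=0,O_l=0,O_I=0)}
\]
therefore satisfy, for $y,y'\in\{0,1\}$,
\begin{align*}
r(y,y')&=\exp(\lambda_{Y_k}y+\lambda_{Y_l}y'+\lambda_{Y_kY_l}yy'),\\
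r(?,y')&=\exp(\lambda_{M_k}+\lambda_{Y_lM_k}y')\,\{r(0,y')+r(1,y')\},\\
r(y,?)&=\exp(\lambda_{M_l}+\lambda_{Y_kM_l}y)\,\{r(y,0)+r(y,1)\},\\
r(?,?)&=\exp(\lambda_{M_k}+\lambda_{M_l}+\lambda_{M_kM_l})
\sum_{y,y'}r(y,y')\exp(\lambda_{Y_kM_l}y+\lambda_{Y_lM_k}y').
\end{align*}
The same identities hold for $\hat P$. Solving them in order expresses the eight
coefficients as functions of the logarithms of the nine cell probabilities.
These functions are Lipschitz with an absolute constant, because the logarithm
of a sum of exponentials is $1$-Lipschitz in the maximum norm. Each cell has
probability at least $\rho^{16d+4}$ under both laws. The coefficients thus
differ by $O(\tau\rho^{-16d-4})$, which proves the first claim.

There are at most $3K^2$ coefficients, so accuracy $\eta$ gives
$|\log(\hat p/p)|\le6K^2\eta$. Taking $\eta=\varepsilon/(12K^2)$ and
$\zeta=\varepsilon/2$ proves the second claim.
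\end{proof}

\subsection{Representation of a Circuit under NSC}\label{sec:construct}

We will arrange the outcomes in blocks, and let two blocks communicate only when
both are entirely missing. Such a rule is not pairwise. It can be made pairwise
by adding auxiliary outcomes, but these are themselves sometimes observed, so
they must belong to the blocks whose missingness the rules inspect. The next
lemma resolves this circularity, because it lets a rule inspect $b$ indicators
using only $O(\sqrt b)$ auxiliary outcomes.

\begin{lemma}\label{lem:gadget}
Let $F$ be a positive rational-valued function on
$\{0,1\}^r\times\{0,\ldots,L^2-1\}$. There is a quadratic polynomial $H(z,s,a)$,
where $a$ consists of $(2^r+1)L$ binary variables, that contains no product
$z_hs$ and satisfies
\[
\sum_a\exp H(z,s,a)=F(z,s)\qquad\text{for all }z,s.
\]
The exponentials of its coefficients can be taken to be algebraic numbers.
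\end{lemma}

\begin{proof}
Let $a$ consist of variables $\alpha_{x,i}$ and $\beta_j$, with $x\in\{0,1\}^r$
and $0\le i,j<L$. Define
\begin{align*}
\Pi={}&\Big(1-\sum_{x,i}\alpha_{x,i}\Big)^2+\Big(1-\sum_j\beta_j\Big)^2
+\sum_{h=1}^r\Big(z_h-\sum_{x,i}x_h\alpha_{x,i}\Big)^2\\
&+\Big(s-L\sum_{x,i}i\,\alpha_{x,i}-\sum_jj\,\beta_j\Big)^2 .
\end{align*}
Given $z$ and $s=Li+j$, this non-negative integer vanishes for exactly one $a$,
the one whose only non-zero entries are $\alpha_{z,i}$ and $\beta_j$. Put
$H=-t\Pi+\sum_{x,i,j}\gamma_{x,Li+j}\,\alpha_{x,i}\beta_j$. Then
\[
\log\sum_a\exp H(z,s,a)=\gamma_{z,s}+e_{z,s}(\gamma),
\]
where $e(\gamma)$ is continuous and tends to zero uniformly on compact sets as
$t\to\infty$. For large $t$, the map $\gamma\mapsto\log F-e(\gamma)$ sends the
cube $\|\gamma-\log F\|_\infty\le1$ into itself. By Brouwer's theorem it has a
fixed point, which gives the required identity.

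If $e^t$ is an integer, that identity is a system of polynomial equations in the
$\exp\gamma_{z,s}$ with rational coefficients. Since it has a positive real
solution, it has a positive algebraic one, by the Tarski--Seidenberg principle.
\end{proof}

Fix $\delta\in(0,1)$ and a rational $\theta\in(0,1/100)$. Choose an odd integer
$\Delta$ with
\begin{equation}\label{eq:Delta}
\Delta\exp\{-(\Delta-1)\delta^2/512\}\le\theta/16,
\end{equation}
and then choose $L$ so large that $b=L^2-1$ satisfies
\begin{equation}\label{eq:b}
2+2^{2\Delta+1}+4\Delta(1+5L)\le\theta b.
\end{equation}
In the proofs below, $c$ and $C$ are positive constants that depend only on
$\delta$ and $\theta$ and may change from line to line. The constant in
$O(\theta)$ is absolute.

Consider a circuit with $\ell$ inputs and $R$ outputs, made of NAND gates and
copy gates, in which each input or gate is used at most twice. Any Boolean
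circuit can be put in this form with a constant factor increase in size,
counting the outputs in the size. Given an integer $N$, we construct a law $Q$
of $(M,Y)$ as follows.

\paragraph{Layout.}
A \emph{block} is a set of $b$ outcomes, and a \emph{layer} is a set of $N$
blocks. Each gate is replaced by a layer. Each input is replaced by an
\emph{input chain} of layers $0,\ldots,N$, each copying its predecessor; the
last layer feeds the gates that use the input. Output $j$ is given an
\emph{output chain} of copy layers $0,\ldots,D_j$, with $D_j\ge N$, whose layer
$0$ is fed by the layer producing that output.

Whenever one layer feeds another, we choose $\Delta$ permutations
$\pi_1,\ldots,\pi_\Delta$ of $\{1,\ldots,N\}$, and draw an edge from block
$\pi_i(w)$ of the first layer to block $w$ of the second for every $i$ and $w$.
The collection of all these permutations is the \emph{wiring}. Each block meets
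at most $4\Delta$ edges.

\paragraph{Missingness indicators.}
Indicators in different blocks are independent. Within a block, a pattern with
$s$ missing outcomes has probability proportional to
$\exp\{\kappa s-ts(b-s)\}$. The block is \emph{hidden} if $s=b$ and
\emph{exposed} otherwise. As $t\to\infty$, the count concentrates on $\{0,b\}$,
with odds $e^{\kappa b}$ in favor of $b$. We can therefore choose rational
$e^\kappa$ and $e^t$ such that
\begin{equation}\label{eq:q}
q=Q(s=b)\in[\delta(1-11\theta),\,\delta(1-10\theta)],\qquad
Q(0<s<b)\le\theta q.
\end{equation}
In particular, $q\ge\delta/2$ and $Q(M_k=1)\le(1+\theta)q$.

\paragraph{Outcomes.}
A block contains one \emph{core}, one \emph{port} for each edge that meets it,
the auxiliary outcomes described below, and enough \emph{replicates} to bring
its size to $b$. Each core, port and replicate has a \emph{seed}, consisting of
a switch and a fair bit. All switches and fair bits are independent of each
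other and of $M$. Each of these outcomes equals its own fair bit except in the
following cases.
\begin{enumerate}
\item The sending port of an edge $v\to w$, which lies in block $v$, equals the
core of $v$ if its switch is on and $w$ is hidden. The switch is on with
probability $1/2$.
\item The receiving port of that edge, which lies in block $w$, equals the
sending port if its switch is on and $v$ is hidden. The switch is on with
probability $1/2$.
\item A core whose switch is on equals the majority of its $\Delta$ receiving
ports or, in a NAND layer, the NAND of its two majorities. The switch is on with
probability $1-\theta/4$. Cores in layer $0$ of an input chain always equal
their fair bits.
\item A replicate equals the core of its block if its switch is on. The switch
is on with probability $1-\theta$.
\end{enumerate}

Each rule defines a strictly positive conditional probability. For a replicate
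this is a function of two binary variables, so its logarithm is already
quadratic. For a port it is a function of two binary variables and of the
missing count $s$ in the block at the other end of the edge. We replace it by
$e^H$ from Lemma~\ref{lem:gadget}, and put the $5L$ auxiliary outcomes in the
port's own block. For a core we do the same, applying the lemma with $1$ in
place of $L$ and with $r\le2\Delta+1$. By (\ref{eq:b}) everything fits, and at
least $(1-\theta)b$ outcomes in each block are replicates.

Let $Q$ be the product of these factors and of the laws of the indicators.
Summing out the auxiliary outcomes recovers rules 1--4, so $Q$ is a probability
law. Given the other variables, the auxiliary outcomes of a rule have law
$e^H/F$, and we generate them from a further independent seed. We also write $Q$
for the joint law of $M$ and all the seeds.

The function $\log Q(M,Y)$ is quadratic. Its only $Y$--$M$ terms pair an
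auxiliary outcome with an indicator from a \emph{different} block. Hence $Q$ has
the form (\ref{eq:model}). Each variable enters a bounded number of factors,
taken from a finite list. The degree and width of $Q$ are therefore at most
constants $d_1$ and $W_1$ that depend only on $\delta$ and $\theta$.

\subsection{Relationship between the Observed and Missing Outcomes}

Let $X_i$ be the majority value of the hidden cores in the last layer of input
chain $i$, with ties broken by an extra fair bit. Let $Z=(Z_1,\ldots,Z_R)$ be
the output of the original circuit at $X=(X_1,\ldots,X_\ell)$.

The \emph{readout} $V_j$ is the core of the first block in the last layer of
output chain $j$. It is one of the outcomes $Y_k$. Let $\omega_j$ consist of the
indicators and seeds in output chain $j$, so that $\omega_1,\ldots,\omega_R$ are
independent. For $z\in\{0,1\}$, let $V_j^z$ be the readout obtained by
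overwriting all cores in layer $0$ of that chain with $z$ and running the rest
of the chain with the same $\omega_j$. Then $V_j^z$ is a function of $\omega_j$.
The rules for copy layers are monotone, so $V_j^0\le V_j^1$. Consequently,
\begin{equation}\label{eq:affine}
\sum_jV_j^{Z_j}=B+\sum_{j\in J}Z_j,\qquad\text{where }\
B=\sum_jV_j^0,\quad J=\{j:V_j^0<V_j^1\}.
\end{equation}
We first show that the observed data reveal nothing about $X$.

\begin{lemma}\label{lem:private}
For every wiring, under $Q$ the vector $X$ is uniform on $\{0,1\}^\ell$ and
independent of $G=(O,\omega_1,\ldots,\omega_R)$.
\end{lemma}

\begin{proof}
Condition on $M$. In an input chain, call \emph{private} the seeds of the hidden
cores, of the receiving ports in hidden blocks, and of the sending ports of
edges joining two hidden blocks of the chain. The tie-breaking bit is also
private.

By rule 2, a hidden block ignores its exposed parents. So $X_i$ is a function of
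the private seeds of chain $i$. Complementing all the fair bits among these
seeds preserves their law and, because $\Delta$ is odd, complements every hidden
core of the chain. It therefore complements $X_i$. Hence the $X_i$ are
independent fair bits given $M$.

By rule 1, the sending port of an edge entering an exposed block equals its own
fair bit. All outcomes in an exposed block, including the auxiliary ones, are
thus determined by $M$, those fair bits, and the seeds of that block. None of
these is private, and no seed in any $\omega_j$ is private. Since only exposed
blocks contain observed outcomes, $G$ is a function of $M$ and the non-private
seeds. The claim follows.
\end{proof}

Next we show that the missing outcomes evaluate the circuit. Let $K_j$ be the
number of outcomes in output chain $j$, and let $\cA$ be the event that
\begin{equation}\label{eq:A}
V_j=V_j^{Z_j}\quad\text{and}\quad
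\Big|\frac1{K_j}\sum_{k\in\text{chain }j}M_kY_k-\delta Z_j\Big|\le17\theta
\qquad\text{for every }j.
\end{equation}
Let $\cB$ be the event, determined by $G$, that
\[
\big||J|-qR\big|\le2\theta qR\quad\text{and}\quad
|B-(1-q)R/2|\le2\theta qR.
\]

\begin{lemma}\label{lem:reliable}
Suppose that $N$ is sufficiently large and that there are at most $N^4$ layers.
If the permutations are chosen independently and uniformly, then with
probability at least $0.98$ the wiring satisfies
\begin{equation}\label{eq:good}
Q(\cA^c)\le Ce^{-cN},\qquad Q(\cB^c)\le Ce^{-cR}.
\end{equation}
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to prove (\ref{eq:good}) on average over the
wiring. All probabilities in this proof include that average.

Except with probability $e^{-cN}$, every layer has between $(1-\theta)qN$ and
$(1+\theta)qN$ hidden blocks, and at most $2\theta qN$ blocks with $0<s<b$. In
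Steps 1--3 we condition on such an $M$. Define the \emph{signal} of a layer by
\[
S=\frac1N\sum_{v\text{ hidden}}\{2\,\mathrm{core}(v)-1\}.
\]
The layer \emph{favors} $z$ if $(2z-1)S\ge q/2$. It \emph{carries} $z$ if at
most $\theta qN$ of its hidden cores differ from $z$. A layer that carries $z$
favors $z$, since then $(2z-1)S\ge(1-3\theta)q$.

Reveal the layers in an order compatible with the edges. To reveal a layer is to
reveal its incoming permutations, the seeds of its cores, and the seeds of both
ports of each incoming edge. We index the latter seeds by the receiving block
$w$ and the number $i$ of the permutation. Given the past, the $\Delta$
receiving ports that a fixed hidden block has from a layer with signal $S$ are
independent, and each equals one with probability $1/2+S/8$.

A transposition in one permutation changes at most two cores of the new layer.
Changing the seeds attached to one block $w$ changes at most one. Let $f$ be a
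function of these cores that varies by at most one when a single core changes.
Revealing the permutations entry by entry and then the seeds block by block
gives a Doob martingale for $f$ with at most $(2\Delta+1)N$ increments, each
bounded by $2$. The Azuma--Hoeffding bound \citep{mcdiarmid} yields,
conditionally on the past,
\begin{equation}\label{eq:azuma}
\E\exp\{x(f-\E f)\}\le\exp(CNx^2)\qquad\text{for all real }x.
\end{equation}

\emph{Step 1: gates.} Suppose that each layer feeding a given layer favors some
value. At a hidden block, each receiving port equals the value favored by its
source with probability at least $1/2+\delta/32$. By Hoeffding's inequality and
(\ref{eq:Delta}), each majority is wrong with probability at most $\theta/16$.
A hidden core therefore differs from the correct gate value with probability at
most $\theta/8+2\theta/16=\theta/4$. The expected number of wrong hidden cores
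is at most $\theta qN/2$. By (\ref{eq:azuma}), the layer carries the correct
value except with probability $e^{-cN}$.

\emph{Step 2: inputs.} Let $S_t$ be the signal of layer $t$ of an input chain.
Condition on the past up to that layer, and suppose $|S_t|<q/2$. Let $g(x)$ be
the mean of the majority of $\Delta$ independent signs with mean $x/4$. This
function is odd. It is concave on $[0,1]$, because its derivative is
proportional to $(1-x^2/16)^{(\Delta-1)/2}$. The calculation in Step 1 gives
$(1-\theta/4)g(q/2)\ge1-\theta/2$. Hence
\[
|\E S_{t+1}|\ge(1-\theta)q\,(1-\theta/2)\,\frac{|S_t|}{q/2}\ge\frac32|S_t|.
\]
With probability at least $1/2$, at least $\theta qN/8$ hidden cores of the new
layer have their switches off. These contribute fair signs to $NS_{t+1}$,
independent of each other and of the remaining cores. A sum of $m$ fair signs
plus any constant has expected absolute value at least $c\sqrt m$. Thus
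$\E|S_{t+1}|\ge c/\sqrt N$. Averaging the two bounds with weights $2/3$ and
$1/3$ gives $\E|S_{t+1}|\ge|S_t|+c/\sqrt N$.

Apply (\ref{eq:azuma}) to $f=N|S_{t+1}|/2$. For a sufficiently small constant
$\eta>0$,
\[
\E\exp(-\eta\sqrt N|S_{t+1}|)\le e^{-c}\exp(-\eta\sqrt N|S_t|).
\]
Iterating this inequality and using $|S_t|\le1$, we find that $|S_t|<q/2$ for
all $t<N$ with probability at most $\exp\{\eta\sqrt N-c(N-1)\}$. Once a layer
favors a value, Step 1 shows that all later layers of the chain carry it, except
with probability $e^{-cN}$. That value is then $X_i$. By Step 1 and a union
bound, except with probability $e^{-cN}$, every layer of every output chain $j$
carries $Z_j$.

Except with probability $e^{-cN}$, at most $\theta Nb$ replicates in any layer
differ from their cores. In a layer carrying $z$, the average of $M_kY_k$ then
differs from $qz$ by at most $6\theta$. Indeed, partly missing blocks contribute
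at most $2\theta$. The deviation in the number of hidden blocks, the
non-replicates, the wrong cores and the wrong replicates contribute at most
$\theta$ each. Together with (\ref{eq:q}), this proves the second part of
(\ref{eq:A}).

\emph{Step 3: readouts.} Compare the actual run of output chain $j$ with the run
whose layer $0$ is overwritten by $z=Z_j$. Step 1 applies to both runs, so both
favor $z$ throughout, except with probability $e^{-cN}$. Let $h_t$ be the number
of hidden cores in layer $t$ on which they differ. Suppose that both runs favor
$z$ in that layer, and fix a hidden block $w$ of the next layer.

Change the receiving ports of $w$, one at a time, from their values in the first
run to their values in the second. Changing port $i$ alters the majority only if
$\pi_i(w)$ is one of the $h_t$ differing blocks and the other $\Delta-1$ ports
are evenly split. Those ports are independent of $\pi_i(w)$ and of each other,
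and each equals $z$ with probability at least $1/2+\delta/32$. Therefore
\[
\E(h_{t+1}\mid\text{past})\le
N\,\Delta\,\frac{h_t}{N}\,e^{-(\Delta-1)\delta^2/512}\le\frac{h_t}{2}.
\]
The probability that both runs favor $z$ throughout and $h_{D_j}>0$ is thus at
most $N2^{-N}$. By rule 1, exposed cores after layer $0$ agree in the two runs.
A union bound over $j$ completes the bound for $\cA$.

\emph{Step 4: the event $\cB$.} We no longer condition on $M$. The pairs
$(V_j^0,V_j^1)$ are independent, since they use disjoint indicators, seeds and
permutations. Given that the block of the readout is exposed, $V_j^0=V_j^1$ is a
fair bit. Given that it is hidden, Step 1 shows that $V_j^z=z$ with probability
at least $1-\theta/4-e^{-cN}\ge1-\theta/2$. Hence $\Pr(j\in J)$ is within
$\theta q$ of $q$, and $\Pr(V_j^0=1)$ is within $\theta q$ of $(1-q)/2$.
Hoeffding's inequality gives the bound for $\cB$.
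\end{proof}

\section{Minimax and Computational Studies}

Each model in this section is obtained by multiplying $Q$ by a function of the
readouts and normalizing. The logarithm of that function has degree at most two,
so the new law is still of the form (\ref{eq:model}). The function involves only
$Y$, so \emph{the missingness mechanism $p(M\mid Y)$ is unchanged}. The same
weight extends the new law to the seeds. Throughout, $\delta\in(0,1)$ and
$\varepsilon\in(0,\delta/4)$ are fixed, $\theta$ is sufficiently small in terms
of $\varepsilon$, and $W_0=W_1+4$. The constant $d_0\ge2d_1$ is sufficiently
large in terms of $\delta$ and $\varepsilon$.

Sections 3.1 and 3.2 use a common layout. For large $K$, put
$N=\lfloor K^{1/3}/\log K\rfloor$. Take a circuit with $R\le N$ outputs,
$O(R\log R)$ inputs and $O(R^2\log^2R)$ gates. Its input chains and gates
require $O(N^3\log^2N)=o(K)$ outcomes. Give the output chains equal lengths, as
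large as $K$ permits. These lengths exceed $N$, and fewer than $bRN=o(K)$
outcomes are left over. Make the leftover outcomes independent fair bits,
missing independently with probability $q$, and enlarge $W_1$ if necessary to
cover them. There are at most $K\le N^4$ layers, so we may fix a wiring
satisfying (\ref{eq:good}). Write $T=\sum_jV_j$. By (\ref{eq:affine}) and
(\ref{eq:A}), on $\cA$ we have
\begin{equation}\label{eq:onA}
T=B+\sum_{j\in J}Z_j,\qquad
\Big|\frac1K\sum_kM_kY_k-\frac\delta R\sum_jZ_j\Big|\le18\theta .
\end{equation}

\subsection{Results for the Number of Outcomes}

We begin by showing that a power of $K$ is needed even when the degree is
bounded.

\begin{theorem}\label{thm:K}
For all sufficiently large $K$ there are $P_0,P_1\in\cP(K,d_0,W_0,\delta)$, with
the same missingness mechanism, such that
\[
\|P_0^O-P_1^O\|\le K^{-1/7},\qquad \mis(P_0)\le\varepsilon,\qquad
\mis(P_1)\ge\delta-\varepsilon .
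\]
\end{theorem}

\begin{proof}
Use the circuit with one input $X$ and $R=N$ outputs, all equal to $X$. Put
$T^z=\sum_jV_j^z$ and $t_z=\E_QT^z/R$. The summands of $T^z$ are independent, so
$T^z/R$ has variance at most $1/R$. By (\ref{eq:good}),
$t_1-t_0=\E_Q|J|/R\ge q/2$.

Fix $\xi$ with $e^{-\xi q/2}\le\theta$, and set $P_1\propto e^{\xi T/R}Q$ and
$P_0\propto e^{-\xi T/R}Q$. These laws have degree at most $d_1$ and, for large
$K$, width at most $W_0$. Let $E$ be an event determined by $O$. Since $T=T^X$
on $\cA$, Lemma~\ref{lem:private} gives, uniformly in $E$,
\begin{align*}
\E_Q\big[e^{\pm\xi T/R}\,1_E\,1\{X=z\}\big]
&=\tfrac12\E_Q\big[e^{\pm\xi T^z/R}\,1_E\big]+O(e^{-cN})\\
&=\tfrac12e^{\pm\xi t_z}Q(E)+O(N^{-1/2}).
\end{align*}
Summing over $z$ and normalizing shows that both $P_0^O$ and $P_1^O$ are within
$O(N^{-1/2})=o(K^{-1/7})$ of $Q^O$. In particular, every missingness probability
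is at most $(1+\theta)q+o(1)<\delta$.

Taking $E$ to be the whole space gives $P_z(X\ne z)\le\theta+o(1)$. The
densities $dP_z/dQ$ are at most $e^\xi$, so $P_z(\cA)=1-o(1)$. Now
(\ref{eq:onA}) yields $\mis(P_z)=\delta z+O(\theta)$.
\end{proof}

\subsection{Results for the Degree}

The exponential lower bound uses a different idea. We make the sum $T$ of the
readouts conditionally uniform on a long interval, given the observed data. A
weak exchangeable interaction among the readouts can then hold $T$ near any
point well inside that interval, and the observed data cannot reveal which point
was chosen.

\begin{theorem}\label{thm:d}
There is $c>0$ such that, whenever $d_0\le d\le K^{1/3}/\log K$, the class
$\cP(K,d,W_0,\delta)$ contains laws $P_u$, $0\le u\le1$, with the following
properties.
\begin{enumerate}
\item[(i)] They have the same missingness mechanism and the same interaction
coefficients. Some intercept $\lambda_{Y_k}$ differs by at least $\delta$
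between $P_0$ and $P_1$.
\item[(ii)] $\|P_u^O-P_{u'}^O\|\le e^{-cd}$ for all $u,u'$.
\item[(iii)] $|\mis(P_u)-\delta u|\le\varepsilon$ for all $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R=d-d_1$, so that $d/2\le R\le N$. Both $R$ and $K$ are large when $d_0$ is
large. Let $U$ be uniform on $[0,1]$ and, given $U$, let $Z_1^*,\ldots,Z_R^*$ be
independent Bernoulli$(U)$ variables. We use the classical fact that the sum of
any $m$ of them is uniform on $\{0,\ldots,m\}$:
\begin{equation}\label{eq:bayes}
\int_0^1\binom mt x^t(1-x)^{m-t}\,dx=\frac1{m+1}.
\end{equation}

A small circuit nearly samples $Z^*$. Read $\ell=\lceil\log_2(R+1)!\rceil+R$
fair bits as an integer, and divide it successively by $2,3,\ldots,R+1$. The
remainders $I_j\in\{0,\ldots,j\}$ are jointly within total variation $2^{-R}$ of
independent uniform variables. Set $Z_j=1\{I_j\le Z_1+\cdots+Z_{j-1}\}$. For
exactly uniform remainders, the conditional probability that $Z_j=1$ would be
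$(1+Z_1+\cdots+Z_{j-1})/(j+1)$, which is the predictive rule of $Z^*$. Each long
division takes $O(\ell\log R)$ gates, so the circuit has $O(R^2\log^2R)$ gates.
Construct $Q$ from this circuit. By Lemma~\ref{lem:private}, we may enlarge the
probability space so that $(U,Z^*)$ is independent of $G$ and
$Q(Z\ne Z^*)\le2^{-R}$.

For $6\theta\le u\le1-6\theta$, define
\[
a=\lfloor(1-q)R/2+uqR\rfloor,\qquad \varphi(t)=e^{-t^2/R},\qquad
P_u\propto\varphi(T-a)\,Q.
\]
For other $u$, use the law at the nearer endpoint. The weight adds $-2/R$ to the
interaction of each pair of readouts and $(2a-1)/R$ to the intercept of each
readout. The degree is thus at most $d_1+R=d$, and the width is at most $W_1+4$.
Only the intercepts depend on $u$. Between $P_0$ and $P_1$ they differ by at
least $2q(1-12\theta)-2/R\ge\delta$. This proves (i).

On $\cB$, the interval $[B,B+|J|]$ contains $[a-\theta qR,a+\theta qR]$ for
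every $u$. Let $\sigma=\sum_{t\in\mathbb Z}\varphi(t)\ge1$. Since $a$ is an
integer, (\ref{eq:bayes}) shows that on $\cB$
\[
\E_Q\Big[\varphi\Big(B+\sum_{j\in J}Z_j^*-a\Big)\,\Big|\,G\Big]
=\frac1{|J|+1}\sum_{t=B}^{B+|J|}\varphi(t-a)
=\frac{\sigma}{|J|+1}+O(e^{-cR}).
\]
The leading term does not involve $a$. We have $0\le\varphi\le1$, and the event
$\cA\cap\cB\cap\{Z=Z^*\}$ fails with $Q$-probability $O(e^{-cR})$. Hence,
uniformly in $u$ and in the event $E$ determined by $O$,
\[
\E_Q[\varphi(T-a)1_E]
=\sigma\,\E_Q\Big[\frac{1_{E\cap\cB}}{|J|+1}\Big]+O(e^{-cR}).
\]
In particular, the normalizing constant of $P_u$ is at least $1/(2R)$. Dividing
by it gives
\begin{equation}\label{eq:common}
P_u(E)=\frac{\E_Q[1_{E\cap\cB}/(|J|+1)]}{\E_Q[1_\cB/(|J|+1)]}+O(e^{-cR}),
\end{equation}
which proves (ii). On $\cB$, the factor $1/(|J|+1)$ varies by a ratio of at most
$(1+2\theta)/(1-2\theta)$. So (\ref{eq:common}) and (\ref{eq:q}) also give
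\[
P_u(M_k=1)\le\frac{1+2\theta}{1-2\theta}(1+\theta)q+O(e^{-cR})
\le(1+6\theta)q+O(e^{-cR})<\delta,
\]
and $P_u$ belongs to the stated class.

For (iii), note that $dP_u/dQ\le2R\,\varphi(T-a)\le2R$. It follows that
$P_u(|T-a|>\theta qR)\le2Re^{-\theta^2q^2R}$. It also follows that events of
exponentially small $Q$-probability have exponentially small $P_u$-probability.
On $\cB$, Hoeffding's inequality given $(G,U)$ shows that the averages of the
$Z_j^*$ over $J$ and over all $j$ are both within $\theta$ of $U$, except with
$Q$-probability $O(e^{-cR})$. Thus, with $P_u$-probability $1-O(e^{-cR})$, the
event $\cA$ holds and
\[
\frac1R\sum_jZ_j=\frac1{|J|}\sum_{j\in J}Z_j+O(\theta)
=\frac{T-B}{|J|}+O(\theta)=u+O(\theta).
\]
Taking expectations in (\ref{eq:onA}) proves (iii).
\end{proof}

Under $P_0$ almost all missing outcomes are zeros, and under $P_1$ almost all
are ones, when $\varepsilon$ is small. Both laws satisfy NSC exactly, yet
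exponentially many subjects are needed to distinguish them. By (i), this is also
a lower bound for estimating the imputation regressions, and it matches the
exponential dependence on $d$ in Theorem~\ref{thm:upper}. We can now determine
the sample size for estimating the prevalence.

\begin{theorem}\label{thm:minimax}
For every $\delta\in(0,1)$ and $\varepsilon\in(0,\delta/4)$ there are $d_0$ and
$W_0$ with the following property. For each $W\ge W_0$ there are $c,C>0$ such
that, whenever $d_0\le d\le K^{1/3}/\log K$, the minimax risk
\[
\mathcal R_n=\inf_{\hat\mu}\ \sup_{P\in\cP(K,d,W,\delta)}\E_P|\hat\mu-\mu(P)|
\]
satisfies
\[
\mathcal R_n\ge\delta/2-\varepsilon\quad\text{if }n\le(Ke^d)^c,\qquad
\mathcal R_n\le\varepsilon\quad\text{if }n\ge(Ke^d)^C .
\]
The lower bound holds even if the estimator is told the missingness mechanism.
Both bounds also hold with $P(Y_1=1)$ in place of $\mu$.
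\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} by substituting $\hat P$
for $P$. For the lower bound, apply Theorems~\ref{thm:K} and \ref{thm:d} with
$\varepsilon/4$ in place of $\varepsilon$. Choose whichever pair $P_0,P_1$ has
the smaller value of $\tau=\|P_0^O-P_1^O\|$. Then $\tau\le(Ke^d)^{-2c}$ for some
$c>0$. If $1\le n\le(Ke^d)^c$ and $d_0$ is large, we have
$n\tau\le\varepsilon/4$.

The two values of $\obs$ differ by at most $\tau$, so
$\mu(P_1)-\mu(P_0)\ge\delta-\varepsilon$. The two laws of the whole sample are
within total variation $n\tau$. Integrating the triangle inequality over their
common part gives
\[
\max_{z\in\{0,1\}}\E_{P_z}|\hat\mu-\mu(P_z)|
\ge\tfrac12(\delta-\varepsilon)(1-n\tau)\ge\delta/2-\varepsilon .
\]
The two laws have the same mechanism, so knowing it does not help. Finally, some
$k$ satisfies $P_1(Y_k=1)-P_0(Y_k=1)\ge\delta-\varepsilon$, and we may relabel
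the outcomes so that $k=1$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $W\ge W_0$ and let $d=d(K)\ge d_0$. A sample size polynomial in $K$ suffices
for $\mathcal R_n\le\varepsilon$ if and only if $d=O(\log K)$. With no
restriction on the degree, $\mathcal R_n\ge\delta/2-\varepsilon$ for all large
$K$ and all $n\le\exp(cK^{1/3}/\log K)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}. The classes increase with $d$,
so the remaining claims follow from Theorem~\ref{thm:minimax} applied with
degree $\min(d,\lfloor K^{1/3}/\log K\rfloor)$.
\end{proof}

\subsection{Results for Computation}

For bounded degree, Theorem~\ref{thm:upper} shows that polynomially many
subjects determine the prevalence. We now show that this information need not be
accessible in polynomial time. Recall that $\mathrm{NP}=\mathrm{RP}$ means that
satisfiability of Boolean formulas can be decided in randomized polynomial time
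with one-sided error. The reduction must supply the estimator with data without
solving the problem encoded in the missing values, and Lemma~\ref{lem:private}
makes this possible.

\begin{theorem}\label{thm:np}
Suppose that a randomized algorithm runs in time polynomial in $K$ and has the
following property for every $K$ and every $P\in\cP(K,d_0,W_0,\delta)$. Given
polynomially many independent records from $P^O$, and the coefficients of $P$ to
polynomially many digits, it returns $\hat\mu$ with
$|\hat\mu-\mu(P)|\le\delta/2-\varepsilon$ with probability at least $2/3$. Then
$\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Let $\Phi$ be a satisfiable formula of size $O(\ell)$ in the variables
$x_1,\ldots,x_\ell$. We may pad with unused variables, so $\ell$ can be taken
large. Fix an index $i$, and let $p_i$ be the proportion of satisfying
assignments that have $x_i=1$.

Put $R=\lceil8\ell/(\theta q)\rceil$ and $N=\ell^2$. Use a circuit of size
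$O(\ell)$ with outputs $Z_j=\Phi(X)$ for $j<R$ and $Z_R=X_i$. Take $D_j=N$ for
$j<R$ and $D_R=N^3$. There are at most $N^4$ layers, $K$ is polynomial in
$\ell$, and the last output chain contains all but $o(K)$ outcomes. Choose the
wiring at random. With probability at least $0.98$ it satisfies
(\ref{eq:good}), which we now assume. Define
\[
T=\sum_{j<R}V_j,\qquad T^z=\sum_{j<R}V_j^z,\qquad P\propto(1+\theta)^TQ.
\]
The law $P$ has degree at most $d_1$ and width at most $W_0$. Its coefficients
are sums of logarithms of algebraic numbers from a fixed finite list, so they
can be computed to polynomially many digits in polynomial time.

Let $P'\propto(1+\theta)^{T^{\Phi(X)}}Q$. The weights defining $P$ and $P'$ lie
in $[1,e^R]$ and agree on $\cA$. Thus both $\|P-P'\|$ and $P(\cA^c)$ are
$O(e^{R-cN})=O(e^{-\ell})$. By independence of the $\omega_j$,
\[
\Lambda_z=\E_Q(1+\theta)^{T^z}=\prod_{j<R}(1+\theta\,\E_QV_j^z).
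\]
Using the bound on $Q(\cB^c)$, we obtain
\[
\log\frac{\Lambda_1}{\Lambda_0}\ge\frac\theta2\sum_{j<R}Q(j\in J)
\ge\frac{\theta qR}{4}\ge2\ell .
\]
Since $Q\{\Phi(X)=1\}\ge2^{-\ell}$, Lemma~\ref{lem:private} gives
$P'\{\Phi(X)=0\}\le2^\ell\Lambda_0/\Lambda_1\le e^{-\ell}$. It follows that
\begin{equation}\label{eq:simulate}
\big\|P-Q^*\{\,\cdot\mid\Phi(X)=1\}\big\|=O(e^{-\ell}),\qquad
\text{where }Q^*\propto(1+\theta)^{T^1}Q .
\end{equation}

The weight defining $Q^*$ is a function of $G$. So under $Q^*$ the vector $X$ is
still uniform and independent of $G$. The conditioning in (\ref{eq:simulate})
therefore makes $X$ uniform over the satisfying assignments and leaves the law
of $O$ unchanged. Combining this with (\ref{eq:A}) for the last output chain
gives
\begin{equation}\label{eq:two}
\|P^O-(Q^*)^O\|=O(e^{-\ell}),\qquad |\mis(P)-\delta p_i|\le17\theta+o(1).
\end{equation}

We can sample from $Q^*$ without knowing a satisfying assignment. For each
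$j<R$, draw $\omega_j$ from $Q$ repeatedly, accepting with probability
$(1+\theta)^{V_j^1-1}$. Draw all other indicators and seeds from $Q$, and apply
the rules of Section~\ref{sec:construct}. With exponentially small error from
rounding and from truncating the rejection steps, this takes polynomial time.
The same description shows that $Q^*(M_k=1)\le(1+\theta)^2q$. By (\ref{eq:q})
and (\ref{eq:two}), $P$ belongs to $\cP(K,d_0,W_0,\delta)$.

Run the supposed algorithm on the coefficients of $P$ and on records simulated
from $Q^*$. It reads polynomially many records, so by (\ref{eq:two}) its success
probability changes by $o(1)$. Estimate $\obs(P)$ to within $\theta$ from
further simulated records. Take $\theta<\varepsilon/20$. Then, with probability
greater than $0.6$ over all the randomness including the wiring,
\[
|\hat\mu-\hat\mu_{\mathrm{obs}}-\delta p_i|<\delta/2 .
\]
Set $x_i=1$ if $\hat\mu-\hat\mu_{\mathrm{obs}}>\delta/2$ and $x_i=0$ otherwise.
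If $p_i\in\{0,1\}$, this selects the forced value. If $0<p_i<1$, either value
keeps the formula satisfiable. A majority vote over $O(\log\ell)$ independent
repetitions reduces the probability of losing satisfiability to $1/(3\ell)$.

Fix $x_1,\ldots,x_\ell$ in turn in this way, substituting each value into the
formula. We obtain a satisfying assignment with probability at least $2/3$. For
an arbitrary formula, run the same procedure with a polynomial time limit, and
accept only if the resulting assignment satisfies it. This is an RP algorithm
for satisfiability.
\end{proof}

\section{Application to Multiple Imputation}

For every law constructed above, all $K$ regressions of the main effect FCS-NSC
algorithm are correctly specified and mutually compatible.
Theorem~\ref{thm:minimax} applies to that algorithm, whatever the number of
imputations or iterations. It applies equally to penalized or machine learning
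versions of the regressions, and to weighting with the true missingness
probabilities. It also constrains interval estimates.

\begin{corollary}\label{cor:interval}
In the setting of Theorem~\ref{thm:minimax}, let $n\le(Ke^d)^c$. If a confidence
interval for $\mu$ has coverage at least $0.95$ throughout $\cP(K,d,W,\delta)$,
then under some law in this class its length is at least $\delta-\varepsilon$
with probability at least $0.9-\varepsilon$.
\end{corollary}

\begin{proof}
Take $P_0,P_1$ and $\tau$ from the proof of Theorem~\ref{thm:minimax}. Under
$P_0$, the interval contains $\mu(P_0)$ with probability at least $0.95$, and it
contains $\mu(P_1)$ with probability at least $0.95-n\tau$. These two points are
at least $\delta-\varepsilon$ apart.
\end{proof}

At these sample sizes, an interval obtained from Rubin's rules must therefore
either undercover somewhere in the model, or somewhere be nearly as wide as the
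assumption-free bounds. No violation of NSC is involved, since the sensitivity
parameters $\lambda_{M_kY_k}$ of \citet{ren} are exactly zero under all our
laws. Nor is the problem confined to estimating the regressions. If the true
coefficients are inserted in the FCS algorithm, polynomially many imputations
and iterations still constitute a polynomial-time procedure, and
Theorem~\ref{thm:np} applies.

\section{Discussion}

Restricting the NSC model to main effects reduces the number of parameters from
exponential to quadratic in $K$. We have shown that the required sample size
does not fall in the same way. It is governed by the number of variables in each
fully conditional regression, and its logarithm is of order $d+\log K$. Subjects
with all $K$ outcomes observed are unnecessary in a sparse model. However, the
exponential cost of observing a whole neighborhood cannot be avoided in general.
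The reason is that NSC removes the direct association between an outcome and its
indicator but permits an indirect association through other outcomes, which may
be missing at just the moments when they matter.

These are worst-case statements, and their limits should be kept in mind. The
constants $d_0$ and $W_0$ do not depend on $K$, but those produced by our proof
are very large, and the constants $c$ and $C$ in the exponent do not match. The
least favorable laws are not intended to describe any clinical trial. They do
not conflict with the good performance that \citet{ren} report for $K=6$, and
they say nothing about models of small width. They establish that correct
specification, a bound on the width, a low missingness rate and positivity for
each outcome are together insufficient for a polynomial guarantee. Such a
guarantee needs a further assumption, for example one limiting the strength of
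dependence or the clustering of missing values.

Two questions remain. First, when the degree is unrestricted, our bounds place
the sample size between $\exp(cK^{1/3}/\log K)$ and $\exp(CK)$. The exponent
$1/3$ comes from the size of the fault-tolerant construction, and we do not know
whether it can be raised to one. Second, our examples use randomly wired
interaction graphs, whereas longitudinal models often have a simple temporal
structure. It would be useful to characterize the graphs on which NSC permits
estimation in polynomial time at every fixed width.

\end{document}
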